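\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rmat}[1]{\tilde{\mathbf{#1}}}
\newcommand{\Gk}{\mathfrak{G}_k(m,n,\F_q)}
\newcommand{\gbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\DeclareMathOperator{\supp}{supp}

\title{Counting MRD Codes and Extremal Good Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
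\subjclass{94B25, 05B30, 05A16, 15B52, 52B05}
\keywords{Maximum-rank-distance code, good random matrix, asymptotic enumeration, completion of partial codes, absorption, Birkhoff polytope}

\begin{document}

\begin{abstract}
The $k$-good random $m$-by-$n$ matrices over $\F_q$ form a convex polytope, whose members of minimum support size correspond to maximum-rank-distance (MRD) codes. In this paper the codes and the polytope are studied for fixed $q$, fixed $1\le k<m$, and large $n$. Let $r$ be the number of $k$-dimensional subspaces of $\F_q^m$. It is shown that the number of MRD codes of rank distance $m-k+1$, linear or not, is
$M=\bigl((1+o(1))\,q^{(m-k)n}/e^{r-1}\bigr)^{q^{kn}}$.
Every locally sparse code of this rank distance is contained in such an MRD code. This includes every code with at most $\varepsilon q^n$ words, where $\varepsilon>0$ depends only on $r$. Every $k$-good random matrix whose probabilities lie within a fixed factor of the uniform ones, from above and from below, is an exact mixture of MRD codes. On the other hand, the polytope has $M^{r+o(1)}$ vertices.
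\end{abstract}

\maketitle

\section{Introduction}

Random coding arguments rarely use the full randomness of a uniformly distributed matrix over the finite field $\F_q$. What they use is that a few linearly independent vectors are mapped to independent uniform vectors. Yang and Honold \cite{YH} turned this into a definition.

\begin{definition}
Let $k\le\min\{m,n\}$. A random $m\times n$ matrix $\rmat{A}$ over $\F_q$ is \emph{$k$-good} if $\mat{M}\rmat{A}$ is uniform on $\F_q^{k\times n}$ whenever $\mat{M}\in\F_q^{k\times m}$ has rank $k$. The distributions of these random matrices form a convex polytope $\Gk$.
\end{definition}

The property is preserved by transposition \cite{YH}, so let $m\le n$. An \emph{$(m,n,k)$ MRD code} is a set of $q^{kn}$ matrices in $\F_q^{m\times n}$ whose pairwise differences have rank at least $m-k+1$. No linearity is assumed. The main result of \cite{YH} identifies the $k$-good random matrices of minimum support size with the uniform distributions over these codes. That paper points out that nonlinear examples exist, and shows by a binary $2\times3$ example that a good random matrix need not be a mixture of MRD codes. It ends by asking for the structure of $\Gk$, and especially for its vertices.

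Three questions arise. How many MRD codes are there? Which $k$-good random matrices are mixtures of them? How many other vertices does the polytope have?

Linear MRD codes exist for all parameters \cite{Del,Gab,Roth}, and the density of linear and nonlinear MRD codes has been studied in \cite{GR,GHRW}, among other places. The closest earlier result on their total number is due to Shi, Krotov and \"Ozbudak \cite{SKO}. By switching subcodes they obtained, for fixed $m$, a doubly exponential lower bound of the shape $2^{q^{(k-o(1))n}}$. In the case $(q,m,k)=(2,2,1)$ the codes are the orthomorphisms of $\F_2^n$. Here a precise count is known \cite{EMM}, and completion problems are treated in \cite{MP}.

In this paper we address all three questions for fixed $q$, fixed $1\le k<m$ and $n\to\infty$. Put $r=\gbinom{m}{k}$. We show that the number of $(m,n,k)$ MRD codes is
\begin{equation}\label{eq:count}
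M(n)=\left((1+o(1))\,\frac{q^{(m-k)n}}{e^{r-1}}\right)^{q^{kn}}
\end{equation}
(Th.~\ref{th:count}). The same argument shows that every locally sparse code of rank distance at least $m-k+1$ extends to an MRD code (Th.~\ref{th:complete}). Next we prove a theorem of Birkhoff--von Neumann type: a $k$-good random matrix whose probabilities are bounded above and below by constant multiples of $q^{-mn}$ is a mixture of MRD codes (Th.~\ref{th:mix}). Finally we show that $\Gk$ has $M(n)^{r+o(1)}$ vertices (Th.~\ref{th:vert}). The corresponding question for Latin squares and tristochastic arrays is studied in \cite{LL,LLT}.

The upper bound in \eqref{eq:count} is an instance of a theorem of Luria \cite{Lur}. For the lower bound we follow the plan of recent proofs of the existence of designs, by Delcourt and Postle \cite{DP} and Keevash \cite{Kee}: set aside a reserve and an absorber, run a random greedy process, and absorb what is left. Counting by such a process goes back to \cite{KeeC}, and Keevash, Sah and Sawhney \cite{KSS} obtained the analogue of \eqref{eq:count} for subspace designs. The proofs in \cite{Kee,KSS} use local decodability, that is, the possibility of changing one covering constraint while keeping all others fixed. For MRD codes this is impossible, because the constraints are linearly dependent. Our main new tool replaces it. It uses nested Gabidulin codes on short blocks of columns to produce sparse integral solutions with small coefficients.

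The paper is organized as follows. Section~\ref{sec:cells} sets up the geometric language. Section~\ref{sec:integral} constructs the integral solutions, and Section~\ref{sec:absorb} turns them into an absorber. MRD codes are completed and counted in Section~\ref{sec:count}. Sections~\ref{sec:mix} and~\ref{sec:vert} deal with the polytope, and Section~\ref{sec:concl} lists open problems.

In the sequel $q,m,k$ are fixed with $1\le k<m$, so that $r\ge3$, and $n$ is sufficiently large. We write
\[
Q=q^n,\qquad D=Q^{m-k}.
\]
Asymptotic notation refers to $n\to\infty$ and is uniform in everything except $q,m,k$ and quantities declared to be fixed. The expression $a\pm b$ stands for a number in $[a-b,a+b]$. Sets and multisets are identified with their multiplicity functions. We use the parameters
\[
\varepsilon=\frac{1}{2^{r+3}r^2},\qquad \beta=\frac1{100r^2},\qquad
\alpha=\frac{\beta}{kr2^{r+1}},\qquad \theta=Q^{-\beta}.
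\]

\section{Cells, Cubes and Bounded Sets}\label{sec:cells}

The elements of $X=\F_q^{m\times n}$ are called \emph{points} and are regarded as linear maps $\mathbf{u}\mapsto\mathbf{u}x$. For a subspace $H\subseteq\F_q^m$ let $Z_H$ be the space of points vanishing on $H$. The coset $x|_H=x+Z_H$, consisting of all points that agree with $x$ on $H$, is a \emph{flat of type $H$}. These are the flats of the right affine matrix geometry of \cite{YH}. Note that $Z_H+Z_J=Z_{H\cap J}$.

Let $\cU$ be the set of $k$-dimensional subspaces of $\F_q^m$. A flat with type in $\cU$ is a \emph{cell}, and $Y$ is the set of all cells. There are $Q^k$ cells of each type. A cell has $D$ points, two distinct cells share at most $D/Q$ points, and a point lies in $r$ cells, which we call \emph{its} cells. A flat whose type has dimension $k-1$ is a \emph{slab}. A slab of type $H$ is partitioned into $Q$ cells of any given type $U\supset H$. For $k=1$ the only slab is $X$.

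For $\Phi\in\R^X$ define $\partial\Phi\in\R^Y$ by
\[
\partial\Phi(y)=\sum_{x\in y}\Phi(x).
\]
We write $\Phi\equiv\Psi$ if $\partial\Phi=\partial\Psi$, and $[x]$ for the indicator function of a point $x$. Two points share a cell exactly when their difference has rank at most $m-k$. Hence a set $\cP$ has rank distance at least $m-k+1$ if and only if $\partial\cP\le1$. We then call it a \emph{partial code}. The MRD codes are the sets with $\partial\cC=1$, and
\[
Q^k\cdot\Gk=\{f\in\R^X: f\ge0,\ \partial f=1\}.
\]

\begin{definition}
A multiset of points, or of cells, is \emph{$\eta$-bounded} if every slab contains at most $\eta Q$ of its members.
\end{definition}

If a multiset $\Phi$ of points is $\eta$-bounded, then $\partial\Phi$ is $r\eta$-bounded.

\begin{lemma}\label{le:bounded}
Let $J$ be a subspace of $\F_q^m$.
\begin{enumerate}
\item[(i)] Let $x$ be uniform in a flat of type $J$, and let $U\in\cU$ with $U\not\subseteq J$. Then the distribution of $x|_U$ is a mixture of uniform distributions on the $Q$ cells of type $U$ in a slab. In particular, $x|_U$ belongs to a given $\eta$-bounded set with probability at most $\eta$.
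\item[(ii)] Replace each member $x$ of an $\eta$-bounded multiset of points by a uniform point of $x|_J$. Then the expected number of resulting points in a given slab is at most $\eta Q$. The same bound holds if a uniform point is taken from each member of an $\eta$-bounded set of cells of type $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x$ is uniform in a flat of type $J$, then its restriction to a subspace $H$ is uniform among the linear maps with the prescribed values on $H\cap J$. For (i), condition on the restriction of $x$ to a hyperplane of $U$ containing $U\cap J$.

For (ii), let the slab have type $H$ and put $j=\dim(H\cap J)$. Only members lying in the flat of type $H\cap J$ around the slab can contribute. That flat is partitioned into $Q^{k-1-j}$ slabs, whose type we choose inside $J$ in the case of cells. So there are at most $\eta Q^{k-j}$ such members, and each contributes with probability $Q^{j-k+1}$.
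\end{proof}

Given a point $x$ and elements $z_U\in Z_U$ for $U\in\cU$, put $x_S=x+\sum_{U\in S}z_U$ for $S\subseteq\cU$. The function $\sum_S(-1)^{|S|}[x_S]$ is a \emph{cube on $x$}. For $U\notin S$ the points $x_S$ and $x_{S\cup\{U\}}$ lie in the same cell of type $U$, which we call the cell $(U,S)$ of the cube. Therefore
\begin{equation}\label{eq:cube}
\sum_{S\subseteq\cU}(-1)^{|S|}[x_S]\equiv0 .
\end{equation}

\begin{lemma}\label{le:inverse}
There is a linear map $\Theta\colon\partial\R^X\to\R^X$ with the following properties for every $L=\partial\Phi$.
\begin{enumerate}
\item[(i)] $\Phi-\Theta L$ is a real linear combination of cubes. In particular $\partial\Theta L=L$.
\item[(ii)] $\|\Theta L\|_\infty\le2^r\|L\|_\infty/D$.
\item[(iii)] If $L$ is an $\eta$-bounded set, then $D|\Theta L(x)|\le\sum_{U}L(x|_U)+2^r\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_U$ be the operator that averages over translations by $Z_U$. These operators commute, and $E_U\Phi(x)=L(x|_U)/D$. Put
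\[
\Theta L=\Phi-\prod_{U}(1-E_U)\Phi=\sum_{S\neq\emptyset}(-1)^{|S|+1}\prod_{U\in S}E_U\Phi .
\]
The right-hand side depends only on $L$ and gives (ii). The function $\prod_U(1-E_U)[x]$ is the average of all cubes on $x$, which gives (i). In (iii), each term with $|S|\ge2$ is at most $\eta/D$ in absolute value by Lemma~\ref{le:bounded}(i).
\end{proof}

We use four standard tools.
\begin{enumerate}
\item[(T1)] (Chernoff's bound.) Let random variables with values in $[0,b]$ be revealed in turn, and suppose that the sum of their conditional expectations never exceeds $\mu$. For $t\ge6\mu$, their sum is at least $t$ with probability at most $2^{-t/b}$.
\item[(T2)] (\cite{McD}.) Suppose that a function of independent variables changes by at most $c_i$ when the $i$-th variable changes. Then it deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum c_i^2)$.
\item[(T3)] (\cite{Fre}.) Suppose that a martingale has increments of absolute value at most $b$, whose conditional variances sum to at most $v$. Then it ever deviates from its initial value by $t$ or more with probability at most $2\exp(-t^2/(2v+2bt))$.
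\item[(T4)] (\cite{BF,KLR}.) Given finitely many real vectors $v_j$ with $\|v_j\|_1\le b$ and real numbers $c_j$, there are integers $c_j'$ with $\|\sum_j(c_j-c_j')v_j\|_\infty\le b$.
\end{enumerate}

\section{Sparse Integral Solutions}\label{sec:integral}

In Sections~\ref{sec:integral}--\ref{sec:count}, $\cP$ is an $\varepsilon$-bounded partial code, possibly empty, and $Y_0$ is the set of cells disjoint from $\cP$. A set of cells is \emph{divisible} if it belongs to $\partial\Z^X$. The following theorem provides the reserve $R$.

\begin{theorem}\label{th:reserve}
There are sets $R\subseteq Y_0$ and $\cB^*\subseteq X$ with the following properties.
\begin{enumerate}
\item[(R1)] The sum of $\one_R-\theta\one_{Y_0}$ over the cells of a given type in a given slab is at most $Q^{2/3}$ in absolute value. In particular $R$ is $2r\theta$-bounded.
\item[(R2)] Every cell contains between $\frac12\theta^{r-1}D$ and $2\theta^{r-1}D$ points whose other $r-1$ cells all belong to $R$.
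\item[(R3)] $\cB^*$ is $Q^{-\alpha+o(1)}$-bounded and has at most $Q^{o(1)}$ points in each cell.
\item[(R4)] Every divisible $L\subseteq R$ equals $\partial\Psi$ for some $\Psi\in\Z^{\cB^*}$ with $\|\Psi\|_\infty\le Q^{o(1)}$.
\end{enumerate}
\end{theorem}

The proof rests on an algebraic construction. Split the $n$ columns into $s=\lfloor\sqrt n\rfloor$ \emph{blocks} whose widths $n_i$ differ by at most one, and write $x^i$ for the part of $x$ in block $i$. On block $i$ take a linear $(m,n_i,k)$ MRD code $\cT_i$ containing a linear $(m,n_i,k-1)$ MRD code $\cT_i'$, where $\cT_i'=\{0\}$ if $k=1$. Gabidulin codes are nested in this way. Thus a word of $\cT_i$ can be prescribed arbitrarily on any $k$-dimensional subspace, and is then determined. The same holds for $\cT_i'$ and dimension $k-1$.

Choose pairwise disjoint \emph{groups} $\Gamma(U,S)$ of $\lceil\alpha s\rceil$ blocks, one for each $U\in\cU$ and $S\subseteq\cU$. A point $x$ is \emph{thin on $\Gamma$} if $x^i\in\cT'_i$ for all $i\in\Gamma$, and \emph{thin} if it is thin on some group. Block $i$ is a \emph{defect} of $x$ if $x^i\notin\cT_i$. Define
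\[
\cB=\{x\in X: x\text{ is thin and has at most $r-1$ defects}\}.
\]
The defects, the entries in them and the group can be chosen in $2^{O(\sqrt n)}=Q^{o(1)}$ ways. After these choices there is at most one such point in a given cell. In a given slab there are at most $q^{n_i}$ possibilities for each block outside the group, and one for each block inside it. Hence
\begin{equation}\label{eq:B}
\cB\text{ is $Q^{-\alpha+o(1)}$-bounded and has at most $Q^{o(1)}$ points in each cell.}
\end{equation}

Let $\cT$ be the space of points that vanish on all grouped blocks and lie in $\cT_i$ on every other block $i$. Translation by $\cT$ preserves $\cB$ and acts freely on $Y$. The groups occupy $(\beta/(2k)+o(1))n$ columns, so the number of orbits on $Y$ is
\[
\omega=Q^{\beta/2+o(1)} .
\]

\begin{lemma}\label{le:reduce}
There are points $\phi(y)\in y$ for $y\in Y$ and functions $\rho(x)\in\Z^{\cB}$ for $x\in X$ such that
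\begin{equation}\label{eq:reduce}
[x]\equiv\rho(x)+\sum_{U\in\cU}[\phi(x|_U)],\qquad
\|\rho(x)\|_1\le\Lambda:=(r+1)2^{r(s+2)} .
\end{equation}
Both $\phi$ and $\rho$ commute with translation by $\cT$.
\end{lemma}

\begin{proof}
Call a cell of type $U$ \emph{marked} if it contains a point that is thin on $\Gamma(U,S)$ for some $S$. Call a point marked if all its cells are marked. We use the following observation.

$(*)$ Let $x$ be a point, $\Gamma=\Gamma(U,S)$ and $U'\in\cU\setminus\{U\}$. There is $z\in Z_{U'}$, supported on $\Gamma$, such that every point agreeing with $x+z$ on $\Gamma$ has a marked cell of type $U$.

Indeed, for $i\in\Gamma$ choose $t\in\cT_i'$ agreeing with $x^i$ on $U\cap U'$. Then let $z^i$ be a linear map equal to $t-x^i$ on $U$ and to $0$ on $U'$.

\emph{Step 1.} Let $y$ be a cell of type $U'$. Start from any point of $y$ and apply $(*)$ with $\Gamma(U,\emptyset)$ for each $U\ne U'$. This gives a point $\phi(y)\in y$ whose other cells are marked. We do this for one cell in each $\cT$-orbit and extend by translation, which preserves marking.

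\emph{Step 2.} Let $x$ be any point. For each pair $(U,S)$ with $U\notin S\neq\emptyset$, choose $U'\in S$, apply $(*)$ to $x$, and make the resulting $z$ the part of $z_{U'}$ on $\Gamma(U,S)$. Set all remaining parts of the elements $z_{U'}$ to zero. In the resulting cube every cell $(U,S)$ with $S\neq\emptyset$ is marked, so $x_S$ is marked for $|S|\ge2$. By \eqref{eq:cube}, $[x]-\sum_U[x_{\{U\}}]$ is equivalent to a signed sum of at most $2^r$ marked points. The point $x_{\{U\}}$ lies in $x|_U$, and its other cells are marked.

\emph{Step 3.} Suppose that $x$ and $x'$ share a cell of type $U_0$, and that their cells of all other types are marked. Put $z_{U_0}=x'-x$. For each $(U,S)$ with $U\notin S\not\subseteq\{U_0\}$, proceed as in Step~2 with some $U'\in S\setminus\{U_0\}$, applying $(*)$ to $x'$ if $U_0\in S$ and to $x$ otherwise. All cells of this cube, except possibly $(U_0,\emptyset)$, are marked. So $[x]-[x']$ is equivalent to a signed sum of at most $2^r$ marked points.

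Apply this to the points $x_{\{U\}}$ of Step~2 and $\phi(x|_U)$. It follows that $[x]-\sum_U[\phi(x|_U)]$ is equivalent to a signed sum of at most $(r+1)2^r$ marked points.

\emph{Step 4.} Let $x$ be marked. For each $U$ there are a group $\Gamma(U,S_U)$ and an element $z_U\in Z_U$ supported on it such that $x+z_U$ is thin on that group. These $r$ groups are distinct. Hence all $x_S$ with $S\neq\emptyset$ are thin, and $[x]$ is equivalent to a signed sum of at most $2^r$ thin points.

\emph{Step 5.} Let $x$ be thin with at least $r$ defects. Choose distinct defects $i_U$ for $U\in\cU$. Let $z_U\in Z_U$ be supported on block $i_U$ with $(x+z_U)^{i_U}\in\cT_{i_U}$. A group on which $x$ is thin contains no defect. So every $x_S$ with $S\ne\emptyset$ is thin and has fewer defects than $x$. By iteration, every thin point is equivalent to a signed sum of at most $2^{rs}$ points of $\cB$.

Steps 2--5 produce $\rho(x)$. We carry them out for one point in each coset of $\cT$ and extend by translation.
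\end{proof}

\begin{remark}
Steps 1--4 are an algebraic counterpart of the exchange arguments with randomly coloured sets in \cite{KSS,Kee}. Step~5 resembles the passage from a full grid to a sparse grid in numerical analysis \cite{Smo}.
\end{remark}

\begin{proof}[Proof of Th.~\ref{th:reserve}]
Put each cell of $Y_0$ into $R$ independently with probability $\theta$, and let $\cB^*=\cB\cup\phi(R)$. We show that all four properties hold with probability $1-o(1)$. Each union bound below is over $Q^{O(1)}$ events.

Property (R1) follows from (T2). For (R2), fix a cell $y$ and consider the proportion of its points whose other cells belong to $R$. By Lemma~\ref{le:bounded}(i), its mean lies between $(1-r^2\varepsilon)\theta^{r-1}$ and $\theta^{r-1}$. A cell $y'\ne y$ affects it by at most $|y\cap y'|/D\le1/Q$, and these effects sum to $r-1$. So (T2) applies with $\sum c_i^2\le r/Q$.

The multiset $\phi(Y)$ is a union of $\omega$ cosets of $\cT$. Each coset has at most one point in a cell and at most $Q$ points in a slab. Since $\theta\omega=Q^{-\beta/2+o(1)}$, (T1) shows that $\phi(R)$ has at most $n^2$ points in each cell and at most $Q^{1-\alpha}$ in each slab. Together with \eqref{eq:B} this gives (R3).

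For $y\in Y$ and $b\in\cB$ put
\[
a(y,b)=\frac1D\sum_{x\in y}|\rho(x)(b)| .
\]
Then $\sum_ba(y,b)\le\Lambda$, and $a(y+t,b)=a(y,b-t)$ for $t\in\cT$. So for fixed $b$ the sum of $a(y,b)$ over an orbit of cells is at most $\Lambda$, and $\sum_{y\in Y}a(y,b)\le\omega\Lambda$. By (T1) we may assume that
\[
\sum_{y\in R}a(y,b)\le n^2\Lambda\qquad\text{for all }b\in\cB .
\]

Now let $L=\partial\Phi\subseteq R$ with $\Phi\in\Z^X$, and extend $\rho$ linearly to $\R^X$. By \eqref{eq:reduce},
\[
\Phi\equiv\rho\Phi+\sum_{y\in L}[\phi(y)] .
\]
In the same way, $\rho\kappa\equiv0$ for every cube $\kappa$, because $\partial\kappa=0$. Lemma~\ref{le:inverse}(iii) gives
\[
|(\rho\Theta L)(b)|\le\sum_{y\in R}a(y,b)+2^{r+1}r\theta\omega\Lambda\le Q^{o(1)} .
\]
By Lemma~\ref{le:inverse}(i) we can write $\rho\Phi-\rho\Theta L=\sum_\kappa c_\kappa\,\rho\kappa$ with real $c_\kappa$. Since $\|\rho\kappa\|_1\le2^r\Lambda$, (T4) provides integers $c'_\kappa$ such that $\rho\Phi-\sum c_\kappa'\,\rho\kappa$ differs from $\rho\Theta L$ by at most $2^r\Lambda$ in each coordinate. A point equals $\phi(y)$ for at most $r$ cells $y$. Hence
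\[
\Psi=\rho\Phi-\sum_\kappa c'_\kappa\,\rho\kappa+\sum_{y\in L}[\phi(y)]
\]
satisfies (R4).
\end{proof}

\section{Absorbing Codes}\label{sec:absorb}

The solutions in (R4) have negative coefficients. We remove them with the splitting and elimination scheme of \cite[Sec.~4]{Kee}, in which cubes now take the place of clique exchanges.

\begin{theorem}\label{th:absorb}
Let $R$ be as in Th.~\ref{th:reserve}. There are a $Q^{-\alpha/2}$-bounded set $\cF\subseteq X$ and a partial code $\cN\subseteq\cF$ with $\partial\cN\subseteq Y_0\setminus R$, such that for every divisible $L\subseteq R$ some subset $\cN_L\subseteq\cF$ satisfies $\partial\cN_L=L+\partial\cN$.
\end{theorem}

We first show that many cubes can be placed without interference. A \emph{root} is a point $x$, or a pair $(x,x')$ of points with exactly one common cell, whose type we denote by $U_0$. A cube on the root has $x_\emptyset=x$ and, for a pair, $x_{\{U_0\}}=x'$. Call an index $S$ \emph{new} if $S\neq\emptyset$ for a single point, and if $S\not\subseteq\{U_0\}$ for a pair. The points $x_S$ and cells $(U,S)$ with new $S$ are called new. Give the new point $x_S$ the sign $(-1)^{|S|+1}$. Then \eqref{eq:cube} says that $[x]$, respectively $[x]-[x']$, is equivalent to the signed sum of the new points.

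\begin{lemma}\label{le:embed}
Suppose that the points in a list of roots, counted with repetitions, form an $\eta$-bounded multiset, where $\eta=Q^{-\alpha+o(1)}$. Let $F$ be a $2r\varepsilon$-bounded set of cells. Then one can choose a cube on each root so that all new cells are distinct and outside $F$, and the new points are $O(\eta)$-bounded.
\end{lemma}

\begin{proof}
Put $C=12(r+1)2^r$. Treat the roots in turn, stopping if the new points cease to be $C\eta$-bounded. Choose the unprescribed $z_U$ independently and uniformly, conditioned on the new cells being distinct, outside $F$, and different from all earlier new cells.

Without the conditioning, a new point $x_S$ is uniform in a flat of type $J$ through a point of the root. Here $J$ is the intersection of the unprescribed types in $S$. If $U\notin S$, then $U\not\subseteq J$. So the cell $(U,S)$ lies in $F$ or has been used with probability at most $2r\varepsilon+rC\eta$, by Lemma~\ref{le:bounded}(i).

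Consider two new cells $(U,S)$ and $(U,S')$. If $S$ and $S'$ differ in an unprescribed type, the cells coincide with probability at most $1/Q$. Otherwise $S$ and $S'$ differ only in $U_0\neq U$, and the cells are distinct because $x|_U\ne x'|_U$. There are at most $r2^{r-1}$ new cells, so the conditioning event has probability at least $7/8-o(1)\ge1/2$.

Apply Lemma~\ref{le:bounded}(ii) for each of the $r+1$ kinds of root and each $S$. The conditional expectations of the numbers of new points in a given slab sum to at most $2(r+1)2^r\eta Q=C\eta Q/6$. By (T1), with probability $1-o(1)$ the procedure never stops and its result is $C\eta$-bounded.
\end{proof}

In cubes chosen in this way, each new cell contains exactly one positive and one negative new point of its own cube. Each new point has at most one cell that is not new in its own cube.

\begin{proof}[Proof of Th.~\ref{th:absorb}]
Call a cell \emph{old} if it belongs to $R$ or meets $\cP\cup\cB^*$. We apply Lemma~\ref{le:embed} four times, always taking for $F$ the old cells and all cells created so far. In every round a point will occur in at most $Q^{o(1)}$ roots. So by (R3) the points remain $Q^{-\alpha+o(1)}$-bounded, and $F$ remains $(r\varepsilon+o(1))$-bounded.

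\emph{Rounds 1 and 2.} Let the integer $B=Q^{o(1)}$ bound the coefficients in (R4). For each $b\in\cB^*$ list $B$ copies of $+[b]$ and $B$ copies of $-[b]$. Replace each entry $\sigma[b]$ by $\sigma$ times the signed sum of the new points of a cube on $b$. Then replace each of the $r$ points $w=b_{\{U\}}$ in the same way, using a cube on $w$. The resulting signed set is the \emph{gadget} of the entry. It is equivalent to $\sigma[b]$.

For $w=b_{\{U\}}$, call the point $w_{\{U\}}$ of the second cube \emph{near}. The gadgets have the following properties.
\begin{enumerate}
\item[(a)] The $r$ near points have sign $\sigma$. Each has exactly one old cell, and these are the $r$ cells of $b$. The other points have no old cell.
\item[(b)] A cell that meets a gadget and is not old contains exactly one positive and one negative point of this gadget, and meets no other gadget. We call it a \emph{gadget cell}.
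\item[(c)] For a near point $v$ and a gadget cell $y\ni v$, let $u(v,y)$ be the other gadget point in $y$. The points $u(v,y)$ are not near, and they are distinct for distinct pairs $(v,y)$.
\end{enumerate}
For (c), note that $u(v,y)=w_{\{U,U'\}}$ if $v=w_{\{U\}}$ and $y$ has type $U'$.

\emph{Round 3.} The roots are all pairs $(u,v)$ of a positive and a negative near point with the same old cell. They belong to different gadgets, so they share no other cell. By (R3), a point occurs in at most $Q^{o(1)}$ pairs. In the cube on $(u,v)$, each of the $r-1$ gadget cells of $v$ contains one negative new point, which we call \emph{bad}. The other negative new points have only new cells.

\emph{Round 4.} For each bad point $v'$, arising from $v$ and the gadget cell $y$, take the root $(u(v,y),v')$. These two points share only $y$, since the other cells of $v'$ were created in round 3. The cells of the negative new points of this cube are new, except that each round-3 cell of $v'$ occurs once among them.

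Let $\cF$ be the set of all points created. Let $\cN$ consist of the negative gadget points that are not near, the negative points of round~3 that are not bad, and the negative points of round~4.

No point of $\cN$ has an old cell. A gadget cell contains at most one point of $\cN$, by (b) and the exclusion of the bad points. A round-3 cell contains one negative point of round~3. If that point is not bad, the cell contains no negative point of round~4; if it is bad, the cell contains exactly one. A round-4 cell contains one negative point. So $\cN$ is a partial code with $\partial\cN\subseteq Y_0\setminus R$.

Let $L\subseteq R$ be divisible. By (R4), $L=\partial\Psi$, where $\Psi$ is a sum of distinct gadgets. Since $L\ge0$, each old cell contains at least as many positive as negative near points of $\Psi$. Pair every negative near point with its own positive near point in the same old cell, and replace each pair by the signed new points of its round-3 cube. The bad points now present belong to distinct pairs $(v,y)$. By (c), their partners $u(v,y)$ are distinct and still present with positive sign. Replace each of these pairs by the signed new points of its round-4 cube.

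We arrive at $L=\partial(\Psi^+-\Psi^-)$, where $\Psi^+\ge0$ is supported on $\cF$ and $\Psi^-$ is a subset of $\cN$. The function $\cN_L=\Psi^++\cN-\Psi^-$ is nonnegative and integral, and $\partial\cN_L=L+\partial\cN\le1$. Hence it is a subset of $\cF$.
\end{proof}

\section{Completing and Counting MRD Codes}\label{sec:count}

We can now prove the two main results on MRD codes.

\begin{theorem}\label{th:count}
For fixed $q$ and $1\le k<m$, the number of $(m,n,k)$ MRD codes over $\F_q$ is
\[
M(n)=\bigl((1+o(1))\,D/e^{r-1}\bigr)^{Q^k}\qquad(n\to\infty).
\]
\end{theorem}

\begin{theorem}\label{th:complete}
Let $1\le k<m$ and $n\ge n_0(q,m,k)$. Let $\cP\subseteq\F_q^{m\times n}$ have rank distance at least $m-k+1$. Suppose that at most $\varepsilon q^n$ members of $\cP$ agree on any given $(k-1)$-dimensional subspace of $\F_q^m$, where $\varepsilon=2^{-r-3}r^{-2}$. Then $\cP$ is contained in an $(m,n,k)$ MRD code.
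\end{theorem}

The hypothesis says that $\cP$ is $\varepsilon$-bounded, and it holds whenever $|\cP|\le\varepsilon q^n$. For comparison, an MRD code has exactly $q^n$ points in each slab.

With Section~\ref{sec:mix} in mind, we also carry along a function $f$ with $\partial f=1$ and $K^{-1}\le Df\le K$, where $K$ is fixed. We assume throughout that $K=1$ or $\cP=\emptyset$.

Take $R$, $\cN$ and $\cF$ from Theorems~\ref{th:reserve} and~\ref{th:absorb}, and put $G=Y_0\setminus(R\cup\partial\cN)$. Then $Y\setminus G$ is $\delta$-bounded, where $\delta=r\varepsilon+o(1)$ in general and $\delta=O(Q^{-\alpha/2})$ if $\cP=\emptyset$. Call a point \emph{admissible} if all its cells belong to $G$. The first lemma plays the role of the regularity boosting of \cite{GKLO}.

\begin{lemma}\label{le:weights}
There is a function $w$, supported on the admissible points, with $0\le w\le2K/D$ and $\partial w=1\pm2rQ^{-1/3}$ on $G$. If $\cP=\emptyset$, then $w=(1+o(1))f$ on the admissible points.
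\end{lemma}

\begin{proof}
Put $\zeta=rQ^{-1/3}$, $h=\one_R-\theta\one_{Y_0}$ and $g(x)=D^{-1}\sum_Uh(x|_U)$. By (R1) and Lemma~\ref{le:bounded}(i), $\|\partial g-h\|_\infty\le\zeta$. Since
\[
\one_G=(1-\theta)\,\partial(f-\cP)-h-\partial\cN ,
\]
there is $b\in\partial\R^X$ with $\|b-\one_G\|_\infty\le\zeta$. Let $\chi$ be the indicator function of the admissible points, and define
\[
w_0=\chi f,\qquad e_j=b-\partial w_j,\qquad w_{j+1}=w_j+\chi\,\Theta e_j .
\]
Outside $G$ we have $|e_j|=|b|\le\zeta$. A cell of $G$ contains at most $r\delta D$ inadmissible points, by Lemma~\ref{le:bounded}(i). So on $G$ we have $|e_0|\le\zeta+rK\delta$ and
\[
|e_{j+1}|=\bigl|\partial\bigl((1-\chi)\Theta e_j\bigr)\bigr|
\le r\delta2^r\|e_j\|_\infty\le\tfrac12\|e_j\|_\infty .
\]
Take $w=w_j$ for the first $j$ with $\|e_j\|_\infty\le\zeta$. On the admissible points,
\[
D|w-f|\le2^{r+1}(\zeta+rK\delta).
\]
This is at most $1/4+o(1)$ if $K=1$, and is $o(1)$ if $\cP=\emptyset$.
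\end{proof}

Next we run a weighted random greedy process; compare \cite{BB}. Put
\[
N=|G|/r,\quad p_i=1-i/N,\quad i_*=\lfloor(1-\theta^{2r})N\rfloor,\quad \xi_i=Q^{-1/4}p_i^{-3r}.
\]
Then $(1-\delta)Q^k\le N\le Q^k$. For $i\le i_*$ we have $p_i\ge\theta^{2r}=Q^{-1/(50r)}$ and $\xi_i\le Q^{-1/6}$.

Start with $G_0=G$. Given $G_i$, choose a point whose cells all belong to $G_i$, with probability proportional to $w$, and delete its cells to obtain $G_{i+1}$. For $y\in G$ let $d_i(y)$ be the total weight of the points of $y$ whose \emph{other} cells belong to $G_i$. The process is stopped at time $i_*$, or earlier if the condition
\begin{equation}\label{eq:degrees}
d_i(y)=(1\pm\xi_i)\,p_i^{r-1}\qquad\text{for all }y\in G
\end{equation}
fails. A run is \emph{successful} if \eqref{eq:degrees} holds for all $i\le i_*$ and $G_{i_*}$ is $4r\theta^{2r}$-bounded.

\begin{lemma}\label{le:greedy}
The run is successful with probability at least $1-\exp(-Q^{1/3})$.
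\end{lemma}

\begin{proof}
Write $t_i=1/(Np_i)$, so that $p_{i+1}=p_i(1-t_i)$ and $t_i=o(\xi_i)$. While \eqref{eq:degrees} holds, the total weight of the available points is
\begin{equation}\label{eq:total}
W_i=\frac1r\sum_{y\in G_i}d_i(y)=(1\pm\xi_i)Np_i^r .
\end{equation}
Two distinct cells have common weight at most $2K/Q$. Hence, for any $a\le r$ cells of $G_i$,
\begin{equation}\label{eq:hazard}
P\{\text{the next point lies in one of these cells}\}=(1\pm3\xi_i)\,at_i .
\end{equation}

Fix $y\in G$ and put $V_i=d_i(y)p_i^{1-r}$. In one step $d_i(y)$ decreases by at most $2rK/Q$. Its expected decrease is $(1\pm3\xi_i)(r-1)t_i\,d_i(y)=O(1/N)$. Therefore the conditional expectation of $V_{i+1}-V_i$ has absolute value at most
\[
V_i\bigl(3(r-1)\xi_it_i+O(t_i^2)\bigr)\le3r\xi_it_i\le\xi_{i+1}-\xi_i .
\]
Also $|V_0-1|\le\xi_0/2$ by Lemma~\ref{le:weights}. So $y$ can cause a failure of \eqref{eq:degrees} only if the martingale part of the stopped sequence $V_i$ deviates by $\xi_0/2=Q^{-1/4}/2$. Its increments and its total conditional variance are both $O(Q^{-1}p_{i_*}^{-2r})=O(Q^{-24/25})$. By (T3), this deviation has probability at most $\exp(-Q^{2/5})$.

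Now fix a slab. Let $\ell_i\le rQ$ be the number of cells of $G_i$ in it, and put $V_i'=\ell_i/(Qp_i)$. In one step $\ell_i$ decreases by at most $r$, and by $(1\pm3\xi_i)t_i\ell_i$ in expectation. The total drift of $V'_i$ is thus at most $\sum_i4r\xi_it_i/p_i=o(1)$. The increments and total conditional variance of its martingale part are $O(Q^{-1}p_{i_*}^{-3})=O(Q^{-24/25})$. So $V'_i\le r+1$ throughout, except with probability $\exp(-Q^{2/5})$. Since $p_{i_*}\le2\theta^{2r}$, a union bound completes the proof.
\end{proof}

\begin{lemma}\label{le:cover}
The points chosen in a successful run, together with $\cP$, are contained in an MRD code.
\end{lemma}

\begin{proof}
We add a \emph{covering stage}. For each $y\in G_{i_*}$ in turn, choose uniformly a point of $y$ whose other cells belong to $R$ and have not been used. Stop if the points chosen in this stage cease to be $96r^2\theta^{r+1}$-bounded.

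Until then, by (R2) and Lemma~\ref{le:bounded}(i), there are at least
\begin{equation}\label{eq:choices}
\bigl(\tfrac12\theta^{r-1}-O(\theta^{r+1})\bigr)D\ge\tfrac14\theta^{r-1}D
\end{equation}
choices for each $y$. By Lemma~\ref{le:bounded}(ii), the conditional probabilities of choosing a point in a given slab sum to at most $4\theta^{1-r}\cdot r\cdot4r\theta^{2r}Q=16r^2\theta^{r+1}Q$. By (T1), the stage is completed with probability at least $1-\exp(-Q^{1/3})$.

Let $\cC'$ consist of $\cP$ and the points chosen in both stages. Then $\cC'\cup\cN$ is a partial code, and the set $L=1-\partial(\cC'+\cN)$ of cells that it misses is contained in $R$. The constant function $1$ is $\partial$ of a Gabidulin code, so $L$ is divisible. By Th.~\ref{th:absorb}, $\partial(\cC'+\cN_L)=1$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:complete}]
Apply Lemmas~\ref{le:greedy} and~\ref{le:cover} with $f=1/D$.
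\end{proof}

\begin{proof}[Proof of Th.~\ref{th:count}]
Luria \cite[Th.~3.1]{Lur} proved the following for fixed $r$ and $D\to\infty$. An $r$-uniform $D$-regular hypergraph on $v$ vertices, with all codegrees $o(D)$, has at most $((1+o(1))D/e^{r-1})^{v/r}$ perfect matchings. Taking the cells as vertices and the points as edges gives the upper bound.

For the lower bound take $\cP=\emptyset$ and $f=1/D$. By Lemma~\ref{le:weights} and \eqref{eq:total}, each successful run has probability at most
\[
\prod_{i<i_*}\frac{1+o(1)}{DNp_i^r}.
\]
Both $N$ and $i_*$ are $(1-O(Q^{-\alpha/2}))Q^k$, and
\[
\prod_{i<i_*}p_i\ge\exp\Bigl(N\int_0^1\ln p\,dp\Bigr)=e^{-N}.
\]
By Lemma~\ref{le:greedy}, there are therefore at least $((1-o(1))DQ^ke^{-r})^{Q^k}$ successful runs. Each is a sequence of $i_*$ distinct words of some MRD code. One MRD code contains at most $(Q^k)!=((1+o(1))Q^k/e)^{Q^k}$ such sequences. Division gives the result.
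\end{proof}

\begin{remark}
The isometry group of $\F_q^{m\times n}$ has order $q^{O(n^2)}$, so the formula of Th.~\ref{th:count} also counts equivalence classes. Only $q^{O(n^2)}$ of the codes are additive codes or cosets of them. For $(m,k)=(2,1)$, the theorem counts the maps $g\colon\F_q^n\to\F_q^n$ for which $g+c\cdot\mathrm{id}$ is bijective for every $c\in\F_q$. There are $((1+o(1))q^n/e^q)^{q^n}$ of them. For $q=3$ these are the strong complete mappings of $\F_3^n$, whose counterparts for cyclic groups were counted in \cite{BK}.
\end{remark}

\section{Mixtures of MRD Codes}\label{sec:mix}

The example in \cite{YH} shows that the convex hull of the MRD codes can be smaller than $\Gk$. For large $n$, it nevertheless contains every member that is comparable with the uniform distribution.

\begin{theorem}\label{th:mix}
Let $1\le k<m$, $K\ge1$ and $n\ge n_0(q,m,k,K)$. Let $\rmat{A}$ be a $k$-good random $m\times n$ matrix with
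\[
K^{-1}q^{-mn}\le P\{\rmat{A}=\mat{A}\}\le Kq^{-mn}\qquad\text{for all }\mat{A}\in\F_q^{m\times n}.
\]
Then its distribution is a convex combination of uniform distributions over $(m,n,k)$ MRD codes.
\end{theorem}

We first prove an approximate version.

\begin{lemma}\label{le:marginals}
Fix $K$, and let $\partial f=1$ and $K^{-1}\le Df\le K$. There is a random MRD code $\cC$ with $P\{x\in\cC\}=(1+o(1))f(x)$, uniformly in $f$ and $x$.
\end{lemma}

\begin{proof}
Take $\cP=\emptyset$ and translate $R$, $\cN$ and $\cF$ by one uniformly random point. This preserves all their properties. Then construct $w$, run the two stages of Section~\ref{sec:count}, and let $\cC$ be the resulting code. If a stage fails, let $\cC$ be a fixed MRD code. This happens with probability $o(1/D)$.

Condition on the translation, and consider a set of $a\le r$ cells of $G$. Let $\pi_i$ be the probability that \eqref{eq:degrees} holds up to time $i$ and that these cells all belong to $G_i$. By \eqref{eq:hazard} and Lemma~\ref{le:greedy},
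\[
\pi_{i+1}=\pi_i\bigl(1-(1\pm3\xi_i)at_i\bigr)\pm\exp(-Q^{1/3}).
\]
Since $\sum_i\xi_it_i=o(1)$ and $t_i=o(\xi_i)$, it follows that $\pi_i=(1+o(1))p_i^a$. For $a=1$, a given cell belongs to $G_{i_*}$ with probability $o(1)$. For $a=r$, an admissible point $x$ is chosen by the greedy process with probability
\[
(1+o(1))\sum_{i<i_*}p_i^r\,\frac{w(x)}{Np_i^r}=(1+o(1))f(x).
\]

Now average over the translation. A given point $x$ is admissible with probability $1-o(1)$, so the greedy process contributes $(1+o(1))f(x)$. The point lies in the translate of $\cF$ with probability $|\cF|/Q^m=o(1/D)$.

It remains to consider the covering stage. For $x$ to be chosen there for the cell $x|_U$, its other cells must lie in the translate of $R$. By (R2) this has probability at most $2\theta^{r-1}$. Next $x|_U$ must belong to $G_{i_*}$, which has conditional probability $o(1)$. Finally $x$ must be selected, which by \eqref{eq:choices} has conditional probability at most $4\theta^{1-r}/D$. The product is $o(1/D)$.
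\end{proof}

\begin{proof}[Proof of Th.~\ref{th:mix}]
Let $f$ be $Q^k$ times the distribution of $\rmat{A}$. Suppose that $f$ is not in the convex hull of the MRD codes. Then there is a linear functional $\varphi$ with $\varphi(\cC)<\varphi(f)$ for all MRD codes $\cC$. Let $z$ maximize $\varphi$ subject to $\partial z=0$ and $\|z\|_\infty\le1/(2KD)$.

Apply Lemma~\ref{le:marginals} to $f+z$, with $2K$ in place of $K$. We obtain a convex combination $g$ of MRD codes with $\|f+z-g\|_\infty\le1/(2KD)$. Since $\partial(f+z-g)=0$, the choice of $z$ gives $\varphi(f+z-g)\le\varphi(z)$. Thus $\varphi(f)\le\varphi(g)$, a contradiction.
\end{proof}

\section{The Vertices of the Polytope}\label{sec:vert}

We now turn to the vertices that do not come from MRD codes.

\begin{theorem}\label{th:vert}
For fixed $q$ and $1\le k<m$, the polytope $\Gk$ has $M(n)^{r+o(1)}$ vertices as $n\to\infty$. All but a vanishing proportion of them have support size $(r-o(1))q^{kn}$.
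\end{theorem}

We shall build a rigid pattern of bounded size and substitute MRD codes into it. Product constructions of vertices appear, for polystochastic matrices, in \cite{Tar}. The following lemma allows any pattern to be realized by matrices. For a linear MRD code $\cC$, let $\pi_Ux$ denote the codeword in the cell $x|_U$. The map $\pi_U$ is a linear projection onto $\cC$.

\begin{lemma}\label{le:labels}
For every $a\ge1$ there are an integer $n_1\ge m$, a linear $(m,n_1,k)$ MRD code $\cC$ and a linear map $h\colon\cC\to\F_q^a$ such that $x\mapsto(h\pi_Ux)_{U\in\cU}$ maps $\F_q^{m\times n_1}$ onto $(\F_q^a)^{\cU}$.
\end{lemma}

\begin{proof}
Let $\mat{M}_U\in\F_q^{k\times m}$ have row space $U$, and let $\mat{G}$ be an $m\times k$ matrix of indeterminates. Each polynomial $\det(\mat{M}_U\mat{G})$ is a generic determinant after a linear change of variables, hence irreducible. No two are proportional, since by the Cauchy--Binet formula they determine the Pl\"ucker coordinates of the spaces $U$.

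Let $c\in\F_q^{\cU}$ be nonzero. The rational matrix
\[
\sum_Uc_U(\mat{M}_U\mat{G})^{-1}\mat{M}_U
\]
is nonzero, because a term with $c_U\ne0$ has a pole along $\det(\mat{M}_U\mat{G})=0$ and no other term does. So we can specialize $\mat{G}$ over a sufficiently large extension $\mathbb{K}$ of $\F_q$, keeping all the determinants and this sum nonzero.

Identify column vectors in $\mathbb{K}^m$ with matrices over $\F_q$. Then $\cC_c=\mat{G}\mathbb{K}^k$ is a linear MRD code with $\pi_U=\mat{G}(\mat{M}_U\mat{G})^{-1}\mat{M}_U$. As $\sum_Uc_U\pi_U\ne0$, some $\F_q$-linear form $h_c$ on $\cC_c$ satisfies $\sum_Uc_Uh_c\pi_U\neq0$.

Take the direct product of the codes $\cC_c$ over all $c\ne0$, placing the matrices side by side, and put $h=\sum_ch_c$. The $r$ forms $h\pi_U$ are linearly independent, which is the case $a=1$. The product of $a$ copies gives the general case.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:vert}]
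We work with the polytope $\{f\ge0:\partial f=1\}$. A vertex is determined by its support, which has at most $|Y|=rQ^k$ points. For fixed $\lambda>0$, the number of subsets of $X$ of size at most $\lambda Q^k$ is at most
\[
(eD/\lambda)^{\lambda Q^k}=M(n)^{\lambda+o(1)}.
\]
With $\lambda=r$ this is the upper bound. With $\lambda<r$ it reduces the second assertion to the lower bound, which we now prove.

Fix $A=q^a>4r$ and number the types in $\cU$ from $1$ to $r$. A \emph{node} is a pair consisting of a type and a label in $\F_q^a$. An \emph{edge} is a set of $r$ nodes, one of each type. Let $p$ be the characteristic of $\F_q$, and note that $r\equiv1\pmod p$.

\emph{The core.} Take edges $a_1,\dots,a_r$ and $b_1,\dots,b_{r-1}$ as follows. All $a_i$ share a node of type $1$. The edges $a_i$ and $b_i$ share a node of type $2$, and $b_i$ and $a_{i+1}$ share a node of type $3$. There are no other coincidences. Call the $2r-1$ shared nodes \emph{core nodes}. Give weight $1/r$ to each $a_i$ and $1-1/r$ to each $b_i$, so that each core node has total weight $1$. The associated homogeneous system is
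\begin{equation}\label{eq:core}
\sum_ig(a_i)=0,\qquad g(a_i)+g(b_i)=0=g(b_i)+g(a_{i+1}).
\end{equation}
Since $p\nmid r$, it has only the zero solution over $\F_p$.

\emph{The chain.} Put $\ell=r(A-3r)$, and take unused nodes $v_1,\dots,v_\ell$, where $v_j$ has type $j+1$ modulo $r$. For $t<r$, let $e_t$ consist of $v_1,\dots,v_t$, the type-$1$ node of $b_t$, and further unused nodes. Call the node shared with $b_t$ its \emph{pivot}. For $r\le t\le\ell$, let $e_t=\{v_{t-r+1},\dots,v_t\}$, with pivot $v_{t-r+1}$. At most $A$ nodes of each type are needed. Give each $e_t$ weight $1/r$. Then every pivot has total weight $1$, no node has more, and $e_t$ is the last edge through its pivot.

\emph{The remainder.} Let $\mu(v)\ge0$ be $1$ minus the weight now at the node $v$. The sum of $\mu$ over the nodes of one type is a number $\mu_0>0$ that does not depend on the type. Add weight $\mu_0^{1-r}\prod_{v\in e}\mu(v)$ to every edge $e$. In the resulting weighting $\gamma$ every node has total weight $1$. The edges that received additional weight contain no core node and no pivot.

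\emph{Substitution.} Take $n_1$, $\cC$ and $h$ from Lemma~\ref{le:labels}, and put $\cC_*=\ker h$, so that $|\cC_*|=q^{kn_1}/A$. Write $X=X_1\times X_2$, where $X_1$ comprises the first $n_1$ columns. Say that the cell $(x_1,x_2)|_U$ \emph{lies over} the node $(U,h\pi_Ux_1)$. For each edge $e$ choose $x_e\in X_1$ with $e=\{(U,h\pi_Ux_e):U\in\cU\}$, and put
\[
\Omega_e=\bigcup_{x\in x_e+\cC_*}\{x\}\times\cC_x ,
\]
where each $\cC_x$ is an MRD code in $X_2$. For the chain edges these codes are arbitrary. For all other edges they equal one fixed linear code $\cC_0$. The sets $\Omega_e$ are disjoint. Each of them meets every cell over a node of $e$ exactly once and meets no other cell. Hence $f=\sum_e\gamma(e)\Omega_e$ satisfies $\partial f=1$.

Choose a vertex $f'$ with $\supp f'\subseteq\supp f$. We claim that $f'=f$ on $\Omega_e$ for every core edge and every chain edge.

The cells over the core nodes give a homogeneous integer linear system for the values of $f-f'$ on the core sets $\Omega_e$. Suppose it has a nonzero real solution. Then it has a primitive integer solution, and so a nonzero solution over $\F_p$. The $p$-group $\cC_*\times\cC_0$ acts by translation on the space of solutions over $\F_p$, and therefore fixes a nonzero one. This solution is constant on each core set $\Omega_e$, so it yields a nonzero solution of \eqref{eq:core}, which is impossible. Thus $f'=f$ on the core sets.

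Now proceed by induction on $t$. Each point of $\Omega_{e_t}$ lies in a cell over the pivot of $e_t$. All other points of $\supp f$ in that cell belong to core sets or to earlier chain sets. So $f'=f$ on $\Omega_{e_t}$, and the claim follows.

The set $\Omega_{e_t}$ consists of those points of $\supp f'$ whose cells lie over the nodes of $e_t$. So $f'$ determines all $\ell|\cC_*|$ codes substituted into the chain. By Th.~\ref{th:count}, the number of vertices is at least
\[
M(n-n_1)^{\,r(1-3r/A)q^{kn_1}}=M(n)^{\,r(1-3r/A)+o(1)} .
\]
Since $A$ can be taken arbitrarily large, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a fixed field, a fixed number of rows and many columns, we have counted the $k$-good random matrices of minimum support size and shown that any locally sparse part of such a support can be prescribed. Their mixtures include all $k$-good distributions within a constant factor of the uniform one, although they form a vanishing proportion of the vertices of $\Gk$.

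Our constructions use cubes with $2^r$ points and say nothing about nearly square matrices. The case $m=n$, $k=1$ amounts to counting the spread sets of translation planes.

\begin{problem}
Determine how fast $m$ may grow with $n$ while $\log M(n)$ remains asymptotic to $Q^k\log D$.
\end{problem}

The estimate for the vertices is less precise than that for the codes.

\begin{problem}
For fixed $q,m,k$, decide whether the number of vertices of $\Gk$ is $((c+o(1))D)^{rQ^k}$ for a constant $c>0$, and if so determine $c$.
\end{problem}

\end{document}
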